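# A short proof of the optimal reinsurance theorem under dependence uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Fadina, Hu, Liu and Xia on minimizing the worst-case Value-at-Risk of an insurer with several lines of business. The losses are non-negative and integrable, with continuous quantile functions and unknown dependence. The premium principles preserve stop-loss order, and the total premium is subject to a budget. The theorem reduces the problem to finitely many parameters in three cases: two risks or mutually exclusive tails, convex tail distributions with convex contracts, and concave tail distributions with concave contracts. The existing proof rests on the sharpness of convolution bounds, and through it on a system of differential equations and on the joint mixability of monotone densities. We replace the differential equations by a finite greedy procedure and prove the mixability result by one separation argument. We also show that one of the exclusivity conditions must be read with positive parts.

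**Keywords:** Optimal reinsurance; Dependence uncertainty; Value-at-Risk; Convolution bound; Joint mixability.

## 1 Introduction

An insurer that reinsures several lines separately often knows the loss distribution of each line much better than the dependence between the lines. Cheung *et al.* (2014) studied the resulting worst-case design problem for convex risk measures. Fadina *et al.* (2025) treated Value-at-Risk (VaR). Their Theorem 1 shows that, under conditions on the marginals and the contracts, one may restrict attention to contracts with two or four parameters per line.

The difficult part of that theorem is a formula for the worst-case VaR of a sum. For two risks it goes back to Makarov (1981) and Rüschendorf (1982). For more risks, Fadina *et al.* (2025) obtain it by approximation from the sharp convolution bounds of Blanchet *et al.* (2025). These depend in turn on two substantial results. One is the construction of Jakobsons *et al.* (2016), which involves a system of implicit differential equations. The other is the theorem of Wang and Wang (2016) on the joint mixability of monotone densities, proved by induction over step densities. The later work of Boonen *et al.* (2025) uses the same chain of results. Wang (2015, Open Problem 2) asked for an analytic or probabilistic proof of such mixability results.

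In this paper, we prove the theorem without assuming any result on risk aggregation or mixability. There are two simplifications.

First, we prove mixability by duality. It suffices to test a separating functional against a single vector of uniform random variables with constant sum. This vector is read off from the minimizers of the running averages of the separating functions.

Second, we construct the worst-case dependence greedily. We match the top of one tail with the bottoms of the others for as long as their sum reaches the target. When this is no longer possible, the stopping condition gives exactly the hypothesis of the mixability lemma. No equation has to be solved, and atoms need no smoothing.

Several ingredients are known. The dual description of couplings is due to Strassen (1965); see Wang (2015) for its form in mixability. Pebody (2018) proved a discrete mixability theorem for three variables by induction. He also uses mixtures of uniform distributions and changes one coordinate at a time. The mixability of uniform distributions is in Wang and Wang (2016), and realizing it by projections of a spherical vector is a known device. Our worst-case coupling has the shape described by Jakobsons *et al.* (2016) and Blanchet *et al.* (2025), and the easy upper bound comes from Embrechts *et al.* (2018). The final comparison of contracts is that of Fadina *et al.* (2025), in the spirit of Chi and Tan (2013), carried out here for all three cases at once. To the best of our knowledge, the two simplifications above are new.

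Section 2 introduces the model, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Model description and notation

We work on an atomless probability space. Monotonicity is meant in the weak sense. The losses $X_1,\dots,X_n$ are non-negative, with distributions $\mathbf F=(F_1,\dots,F_n)$ and finite means. The set of all random vectors with these marginals is $\mathcal E_n(\mathbf F)$. For $Y\sim F$, write
$$\mathrm{VaR}_t(Y)=F^{-1}(t)=\inf\{x:F(x)\ge t\},\qquad R_{\beta,\delta}(Y)=\frac1\delta\int_{1-\beta-\delta}^{1-\beta}F^{-1}(t)\,\mathrm dt .$$
Throughout, $\alpha\in(0,1)$ is fixed, and
$$\Gamma=(1-\alpha)\Delta_n=\Big\{\boldsymbol\gamma=(\gamma_0,\dots,\gamma_n):\ \gamma_0>0,\ \gamma_1,\dots,\gamma_n\ge0,\ \sum_{i=0}^n\gamma_i=1-\alpha\Big\}.$$

A ceded loss function is an increasing, 1-Lipschitz function $f$ on $[0,\infty)$ with $f(0)=0$. Line $i$ is priced by a distribution-invariant premium principle $\pi_i$ that preserves stop-loss order. That is, $\pi_i(Y)\le\pi_i(Z)$ if $\mathbb E(Y-d)_+\le\mathbb E(Z-d)_+$ for all $d\in\mathbb R$.

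Given a budget $P>0$, let $\mathcal D^n(P)$ consist of the vectors $\mathbf f=(f_1,\dots,f_n)$ of ceded loss functions with $\sum_i\pi_i(f_i(X_i))\le P$. Its subsets with all $f_i$ convex and all $f_i$ concave are $\mathcal D_1^n(P)$ and $\mathcal D_2^n(P)$, respectively. The insurer minimizes
$$W(\mathbf f)=\sup_{(X_1,\dots,X_n)\in\mathcal E_n(\mathbf F)}\mathrm{VaR}_\alpha\Big(\sum_{i=1}^n\big\{X_i-f_i(X_i)+\pi_i(f_i(X_i))\big\}\Big).$$

The three parametric families of contracts are
$$
\begin{aligned}
l_{a,b}(x)&=(x-a)_+-(x-b)_+, &&0\le a\le b\le\infty,\\
h_{a,b,c,d}(x)&=c(x-a)_++d(x-b)_+, &&0\le a\le b\le\infty,\quad c,d\ge0,\quad c+d\le1,\\
g_{a,b}(x)&=a\min(x,b), &&0\le a\le1,\quad 0\le b\le\infty .
\end{aligned}
$$
Let $\mathcal L^n(P)$, $\mathcal H^n(P)$ and $\mathcal G^n(P)$ consist of those $\mathbf f\in\mathcal D^n(P)$ whose components are all of the form $l$, $h$ and $g$, respectively. Then $\mathcal H^n(P)\subset\mathcal D_1^n(P)$ and $\mathcal G^n(P)\subset\mathcal D_2^n(P)$. Put
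$$J(\mathbf f,\boldsymbol\gamma)=\sum_{i=1}^n\big\{R_{\gamma_i,\gamma_0}(X_i)-R_{\gamma_i,\gamma_0}(f_i(X_i))+\pi_i(f_i(X_i))\big\}.$$
The ceded and retained losses have quantile functions $f_i\circ F_i^{-1}$ and $(\mathrm{id}-f_i)\circ F_i^{-1}$. Hence the first two terms in the braces combine to $R_{\gamma_i,\gamma_0}(X_i-f_i(X_i))$. On the three families, $J$ is therefore the function called $L$, $H$ and $G$, respectively, by Fadina *et al.* (2025).

Finally, $F\in\mathcal M_{cx}^\alpha$ means that $(F-\alpha)_+$ is convex on $(-\infty,F^{-1}(1))$. Likewise, $F\in\mathcal M_{cv}^\alpha$ means that $(F-\alpha)_+$ is concave to the right of $\inf\{x:F(x)>\alpha\}$. Taking inverses shows that $F^{-1}$ is concave on $(\alpha,1)$ in the first case and convex on $(\alpha,1)$ in the second.

## 3 Optimal reinsurance under VaR

We first state the aggregation formula in the form that we need.

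**Proposition 1.** *Let $F_1,\dots,F_n$ be distributions on $[0,\infty)$ with finite means, and suppose that each $q_i=F_i^{-1}$ is continuous on $(0,1)$. Then*
$$\sup_{(X_1,\dots,X_n)\in\mathcal E_n(\mathbf F)}\mathrm{VaR}_\alpha\Big(\sum_{i=1}^nX_i\Big)=\inf_{\boldsymbol\gamma\in\Gamma}\sum_{i=1}^nR_{\gamma_i,\gamma_0}(X_i)$$
*in each of the following cases:*

- *(a) $n=2$;*
- *(b) each $q_i$ is constant on $(\alpha,1-t_i)$, for some $t_i\ge0$ with $\sum_it_i\le1-\alpha$;*
- *(c) each $q_i$ is constant on $(\alpha+t_i,1)$, for some $t_i\ge0$ with $\sum_it_i\le1-\alpha$;*
- *(d) each $q_i$ is concave on $(\alpha,1)$;*
- *(e) each $q_i$ is convex on $(\alpha,1)$.*

Applying it to the retained losses leads to the main theorem.

**Theorem 1** (Fadina *et al.*, 2025, Theorem 1). *In the setting of Section 2, suppose that $F_1^{-1},\dots,F_n^{-1}$ are continuous on $(0,1)$.*

*(i) If $n=2$, or $n-\sum_iF_i(F_i^{-1}(\alpha))\le1-\alpha$, or $\sum_i\big(F_i(F_i^{-1}(1)-)-\alpha\big)_+\le1-\alpha$, then*
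$$\inf_{\mathbf f\in\mathcal D^n(P)}W(\mathbf f)=\inf_{\mathbf f\in\mathcal L^n(P)}\ \inf_{\boldsymbol\gamma\in\Gamma}J(\mathbf f,\boldsymbol\gamma).$$

*(ii) If $\mathbf F\in(\mathcal M_{cx}^\alpha)^n$, then*
$$\inf_{\mathbf f\in\mathcal D_1^n(P)}W(\mathbf f)=\inf_{\mathbf f\in\mathcal H^n(P)}\ \inf_{\boldsymbol\gamma\in\Gamma}J(\mathbf f,\boldsymbol\gamma).$$

*(iii) If $\mathbf F\in(\mathcal M_{cv}^\alpha)^n$, then*
$$\inf_{\mathbf f\in\mathcal D_2^n(P)}W(\mathbf f)=\inf_{\mathbf f\in\mathcal G^n(P)}\ \inf_{\boldsymbol\gamma\in\Gamma}J(\mathbf f,\boldsymbol\gamma).$$

The accepted manuscript of Fadina *et al.* (2025) has no positive parts in the third condition of (i). They matter only if some $F_i$ has an atom of mass greater than $1-\alpha$ at its upper endpoint. Our condition is implied by the exclusivity condition of Blanchet *et al.* (2025) that the original proof invokes. Section 5.2 shows that the statement is false without the positive parts.

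## 4 Conclusion

The VaR theorem of Fadina *et al.* (2025) follows from a separation argument, a finite greedy coupling and a single-crossing comparison of contracts. The separation argument also gives an analytic proof of joint mixability for bounded decreasing-density distributions satisfying the mean condition (Lemma 1 below). We have not considered the companion results for Range-Value-at-Risk.

## 5 Appendix

### 5.1 Proofs in Section 3

Besides the Hahn–Banach theorem and weak compactness, we use three classical facts. Here $U$ denotes a uniform random variable on $(0,1)$.

- **Quantile representation.** Every $Y\sim F$ equals $F^{-1}(U)$ almost surely for some $U$ (Föllmer and Schied, 2016, Appendix A).
- **Khintchine's representation.** If $Y\in[0,1]$ has a distribution function that is concave on $[0,\infty)$, then $Y$ is distributed as $UZ$, with $Z\in[0,1]$ independent of $U$. This says that a decreasing density is a mixture of uniform densities. An atom at $0$ corresponds to $Z=0$.
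- **Archimedes' theorem.** If $\Theta$ is uniform on the unit sphere of $\mathbb R^3$, then $\langle w,\Theta\rangle$ is uniform on $[-|w|,|w|]$ for every $w\in\mathbb R^3$.

A uniform distribution on a one-point interval is understood as a point mass. The next lemma is the sufficiency part of the theorem of Wang and Wang (2016), with atoms allowed at $0$.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ take values in $[0,K]$ and have distribution functions that are concave on $[0,\infty)$. If $\sum_i\mathbb EY_i\le K$, they can be coupled so that $\sum_iY_i\le K$ almost surely. In particular, if $\sum_i\mathbb EY_i=K$, they can be coupled so that $\sum_iY_i=K$ almost surely.*

**Proof.** The case $K=0$ is trivial, so we scale to $K=1$. After appending two variables uniform on $[0,1-\sum_i\mathbb EY_i]$, we may assume that $n\ge3$ and $\sum_i\mathbb EY_i=1$. We seek a coupling supported on the simplex $\mathcal S=\{x\in[0,1]^n:\sum_ix_i=1\}$.

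Suppose that there is none. The tuples of marginals of probability measures on $\mathcal S$ form a convex, weakly compact set. By separation, there are continuous functions $\phi_i$ on $[0,1]$ with
$$\sum_i\mathbb E\phi_i(Y_i)<\min_{x\in\mathcal S}\sum_i\phi_i(x_i).\tag{1}$$
Define the continuous functions $\Phi_i(z)=\int_0^1\phi_i(uz)\,\mathrm du$ on $[0,1]$.

*Step 1: choosing minimizers.* Adding $\lambda x$ to every $\phi_i(x)$ increases both sides of (1) by $\lambda$, and adds $\lambda z/2$ to every $\Phi_i(z)$. Let $M_\lambda$ be the set of minimizers of $\sum_i\{\Phi_i(z_i)+\lambda z_i/2\}$ over $[0,1]^n$.

Consider the set of $\lambda$ for which $M_\lambda$ contains a point with coordinate sum at least $2$, and the analogous set with sum at most $2$. Both sets are closed by compactness, and together they cover $\mathbb R$. Both are non-empty, because $n\ge3$ and the minimizers tend to $(1,\dots,1)$ as $\lambda\to-\infty$ and to $(0,\dots,0)$ as $\lambda\to\infty$. They therefore intersect. After modifying the $\phi_i$, we may assume that $0$ lies in both.

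Since $M_0$ is a product set, we can move within it from a point with sum at least $2$ to a point with sum at most $2$, one coordinate at a time. Each move changes the sum by at most $1$. Thus there is $z\in[0,1]^n$ with
$$\Phi_i(z_i)=m_i:=\min\Phi_i\quad\text{for all }i,\qquad \sum_iz_i=1+\tau,\quad 0\le\tau\le1 .$$

*Step 2: uniform variables with sum one.* We have $\sum_i\min(z_i,\tau)\ge2\tau$. This is clear if two of the $z_i$ exceed $\tau$. If exactly one does, the others sum to at least $\tau$. If none does, the sum is $1+\tau\ge2\tau$. We may therefore choose $0\le c_i\le\min(z_i,\tau)$ with $\sum_ic_i=2\tau$.

No $c_i$ exceeds half of the total, so there are vectors $w_i\in\mathbb R^3$ with $|w_i|=c_i/2$ and $\sum_iw_i=0$. Indeed, let $k$ be the first index at which the partial sums of the $c_i$ reach $\tau$. The groups $i<k$, $i=k$ and $i>k$ each have total at most $\tau$, so they form the sides of a possibly degenerate triangle. By Archimedes' theorem,
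$$V_i=z_i-c_i/2+\langle w_i,\Theta\rangle$$
is uniform on $[z_i-c_i,z_i]\subset[0,1]$. Moreover, $\sum_iV_i=1$.

*Step 3: the contradiction.* For $0<c\le z_i$,
$$\frac1c\int_{z_i-c}^{z_i}\phi_i(x)\,\mathrm dx=\frac{z_i\Phi_i(z_i)-(z_i-c)\Phi_i(z_i-c)}{c}\le m_i .$$
Hence $\mathbb E\phi_i(V_i)\le m_i$. When $c_i=0$, this follows by letting $c\downarrow0$ if $z_i>0$, and from $\phi_i(0)=\Phi_i(0)$ if $z_i=0$. On the other hand, Khintchine's representation gives $\mathbb E\phi_i(Y_i)=\mathbb E\Phi_i(Z_i)\ge m_i$. Since $(V_1,\dots,V_n)\in\mathcal S$,
$$\min_{x\in\mathcal S}\sum_i\phi_i(x_i)\le\sum_i\mathbb E\phi_i(V_i)\le\sum_im_i\le\sum_i\mathbb E\phi_i(Y_i),$$
contradicting (1). $\square$

The concavity required in Lemma 1 holds whenever the quantile function of $Y_i$ is convex and starts at $0$.

**Proof of Proposition 1.** Write $B(\boldsymbol\gamma)=\sum_iR_{\gamma_i,\gamma_0}(X_i)$ and $s=\inf_\Gamma B\in[0,\infty)$. The value $q_i(1)$ may be infinite.

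*Upper bound.* Take any coupling, write $X_i=q_i(U_i)$ with $U_i$ uniform on $(0,1)$, and put $S=\sum_iX_i$. For $\boldsymbol\gamma\in\Gamma$, the event
$$A=\{S\ge\mathrm{VaR}_\alpha(S)\}\cap\bigcap_i\{U_i\le1-\gamma_i\}$$
has probability at least $\gamma_0$. Given $A$, the variable $U_i$ lies in $(0,1-\gamma_i]$ and has density at most $1/\gamma_0$. As $q_i$ is increasing, $\mathbb E[X_i\mid A]\le R_{\gamma_i,\gamma_0}(X_i)$. Thus $\mathrm{VaR}_\alpha(S)\le\mathbb E[S\mid A]\le B(\boldsymbol\gamma)$.

*Reduction of the lower bound to the tails.* It suffices to find, for each $\varepsilon>0$, variables $U_i$ uniform on $(\alpha,1)$ such that
$$\sum_iq_i(U_i)\ge s-\varepsilon\quad\text{almost surely}.\tag{2}$$
To see this, let $\bar q_i=\min(q_i,s)$, which is uniformly continuous on $(0,1]$. Since $q_i\ge0$, (2) also holds with $\bar q_i$ in place of $q_i$. For $\beta<\alpha$, the variable $U_i'=1-\frac{1-\beta}{1-\alpha}(1-U_i)$ is uniform on $(\beta,1)$ and within $\alpha-\beta$ of $U_i$. So $\sum_iq_i(U_i')\ge s-2\varepsilon$ when $\beta$ is close to $\alpha$. Use $(U_i')$ with probability $1-\beta$, and otherwise use a common uniform variable on $(0,\beta)$. This yields a vector in $\mathcal E_n(\mathbf F)$ with $\mathbb P(S<s-2\varepsilon)\le\beta<\alpha$. Hence $\mathrm{VaR}_\alpha(S)\ge s-2\varepsilon$.

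Next, $s\le B(\boldsymbol\gamma)\le\sum_iq_i(1-\gamma_i)$ on $\Gamma$. By continuity,
$$\sum_iq_i(1-t_i)\ge s\quad\text{whenever }t_i\ge0\text{ and }\sum_it_i\le1-\alpha .\tag{3}$$
In particular,
$$q_i(\alpha)+\sum_{j\ne i}q_j(1)\ge s\quad\text{for every }i.\tag{4}$$
We now prove (2) in each case.

*Case (a).* Take $U_2=1+\alpha-U_1$ and apply (3) with $t_i=1-U_i$.

*Case (b).* Here $q_i(1-t_i)=q_i(\alpha)$. By (3), $\sum_iq_i(\alpha)\ge s$, so any coupling works.

*Case (c).* The events $\{U_i\le\alpha+t_i\}$ have total probability at most $1$, so we can make them disjoint. Then $q_i(U_i)=q_i(1)$ for all but at most one $i$, and (4) applies.

*Case (d).* Concavity makes each $q_i(1)$ finite. Put $K=\sum_iq_i(1)-s$ and $Y_i=q_i(1)-q_i(U_i)$. The quantile function of $Y_i$ is convex and starts at $0$. By (4), $Y_i\le K$. Also $\sum_i\mathbb EY_i\le K$, because $B(1-\alpha,0,\dots,0)\ge s$. Lemma 1 and the quantile representation give a coupling of the $U_i$ with $\sum_iY_i\le K$, that is, with $\sum_iq_i(U_i)\ge s$.

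*Case (e).* Choose an integer $N$ so large that each $\bar q_i$ varies by at most $\varepsilon$ on intervals of length $\delta=(1-\alpha)/N$. At every stage of the construction, the unused part of the range of $U_i$ will be the window
$$(u_i,v_i)=(1-\gamma_i-\gamma_0,\ 1-\gamma_i).$$
Start from $\boldsymbol\gamma=(1-\alpha,0,\dots,0)$. Repeat the following step while $\gamma_0>0$ and some $i$ satisfies
$$q_i(v_i)+\sum_{j\ne i}q_j(u_j)\ge s.\tag{5}$$

> On a new event of probability $1/N$, disjoint from the earlier ones, let $U_i$ be uniform on $(v_i-\delta,v_i)$ and let $U_j$ be uniform on $(u_j,u_j+\delta)$ for $j\ne i$. Then decrease $\gamma_0$ by $\delta$ and increase $\gamma_i$ by $\delta$.

The update removes from the windows exactly the intervals just used. Inequality (5) remains true with $\bar q_i(v_i)$ in place of $q_i(v_i)$, so (2) holds on the new event.

The procedure stops after at most $N$ steps. If it stops with $\gamma_0=0$, we are done. Otherwise $\boldsymbol\gamma\in\Gamma$ and (5) fails for every $i$. On the remaining event, which has probability $\gamma_0/(1-\alpha)$, let $U_i$ be uniform on $(u_i,v_i)$ and put $Y_i=q_i(U_i)-q_i(u_i)$. Conditionally on this event, $Y_i$ has a convex quantile function starting at $0$, and
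$$0\le Y_i\le q_i(v_i)-q_i(u_i)<s-\sum_jq_j(u_j)\le B(\boldsymbol\gamma)-\sum_jq_j(u_j)=\sum_j\mathbb EY_j .$$
Lemma 1 with $K=\sum_j\mathbb EY_j$ couples these variables so that $\sum_iq_i(U_i)=B(\boldsymbol\gamma)\ge s$. Overall, each $U_i$ is uniform on $(\alpha,1)$ and (2) holds. $\square$

**Proof of Theorem 1.** *Step 1: the worst case for fixed contracts.* Let $\mathbf f$ belong to the domain under consideration. The retained losses have the continuous quantile functions $q_i=(\mathrm{id}-f_i)\circ F_i^{-1}$, which satisfy a hypothesis of Proposition 1:

- The three conditions in (i) give (a), (b) and (c), respectively. For (b), take $t_i=1-F_i(F_i^{-1}(\alpha))$. For (c), take $t_i=(F_i(F_i^{-1}(1)-)-\alpha)_+$.
- In (ii), $\mathrm{id}-f_i$ is increasing and concave, and $F_i^{-1}$ is concave on $(\alpha,1)$. This gives (d).
- In (iii), both functions are convex instead. This gives (e).

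By the quantile representation, every coupling of the retained losses comes from a vector in $\mathcal E_n(\mathbf F)$. The premiums do not depend on the coupling. Therefore
$$W(\mathbf f)=\inf_{\boldsymbol\gamma\in\Gamma}J(\mathbf f,\boldsymbol\gamma).$$
Each parametric family lies in the corresponding domain, so "$\le$" holds in (i)–(iii).

*Step 2: improving a contract.* For the reverse inequality, fix $\mathbf f$, $\boldsymbol\gamma$ and a line $i$, and drop the index from $f_i,F_i,X_i,\pi_i$. It suffices to find a contract $k$ of the required form with
$$R_{\gamma_i,\gamma_0}(k(X))\ge R_{\gamma_i,\gamma_0}(f(X))\quad\text{and}\quad\pi(k(X))\le\pi(f(X)).\tag{6}$$
Making this replacement in every line respects the budget and does not increase $J$.

Put $u=1-\gamma_i-\gamma_0$ and $x_0=F^{-1}(u)$, and consider the following one-parameter families.

| Case | $k_\theta$ | Range of $\theta$ | Constants |
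|---|---|---|---|
| (i) | $l_{a,\theta}$ | $[x_0,\infty]$ | $a=x_0-f(x_0)$ |
| (ii) | $h_{a,x_0,c,\theta}$ | $[0,1-c]$ | $c=f'_+(x_0)$, $a=x_0-f(x_0)/c$ |
| (iii) | $g_{a,\theta}$ | $[x_0,\infty]$ | $a=f(x_0)/x_0$ |

In (ii), convexity gives $f(x_0)\le cx_0$, so $0\le a\le x_0$; we take $a=x_0$ if $c=0$. In (iii), we take $a=1$ if $x_0=0$. Each family has three properties.

1. On $[0,x_0]$ we have $k_\theta\le f$, with equality at $x_0$. This follows from $f\ge0$ and, respectively, the Lipschitz bound, the supporting line at $x_0$, and the chord from the origin.
2. On $[x_0,\infty)$ we have $k_\theta\le f$ for the smallest $\theta$ and $k_\theta\ge f$ for the largest. This follows from the same bounds and the monotonicity of $f$.
3. On $[x_0,\infty)$ the difference $k_\theta-f$ is first non-negative and then non-positive. In (i) and (iii), it is non-negative up to $\theta$ and decreasing afterwards. In (ii), it is concave and vanishes at $x_0$.

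Define
$$T_\theta(t)=\int_t^1(k_\theta-f)(F^{-1}(y))\,\mathrm dy .$$
Since $0\le k_\theta(x)\le x$ and $\mathbb EX<\infty$, the value $T_\theta(u)$ is continuous in $\theta$, including at $\theta=\infty$. By property 2, we can choose $\theta$ with $T_\theta(u)=0$. Write $k=k_\theta$ and $T=T_\theta$.

By property 3, $T$ first decreases and then increases on $[u,1]$. It vanishes at both ends, so $T\le0$ there. By property 1, $T\le0$ on $[0,u]$ as well. Consequently,
$$\gamma_0\big\{R_{\gamma_i,\gamma_0}(k(X))-R_{\gamma_i,\gamma_0}(f(X))\big\}=T(u)-T(1-\gamma_i)\ge0 .$$
Finally, every integrable $Y$ satisfies $\mathbb E(Y-d)_+=\max_{t\in[0,1]}\int_t^1(\mathrm{VaR}_y(Y)-d)\,\mathrm dy$. Thus $T\le0$ implies that $k(X)$ precedes $f(X)$ in stop-loss order. This proves (6). $\square$

### 5.2 The positive parts in Theorem 1(i)

The following example is not used in the proofs above. Let $n=4$, $\alpha=1/2$, $\pi_i=\mathbb E$ and $P=0.1$. Let $X_4=1$. Let $X_1,X_2,X_3$ have the quantile function that equals $0$ on $(0,2/3]$, equals $1$ on $[0.7,1)$, and is linear in between. Without positive parts, the third condition of (i) holds, since $3(0.2)-0.5\le0.5$.

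Under any coupling, Markov's inequality shows that at least two of $X_1,X_2,X_3$ are positive with probability at most $1/2$. Hence $W(\mathbf 0)\le2$.

On the other hand, $R_{\gamma_i,\gamma_0}(X_i)\ge\min\{1,(0.3-\gamma_i)_+/\gamma_0\}$ for $i\le3$. If at least two of these minima equal $1$, their sum is at least $2$. If exactly one does, the sum is at least $1+(0.1+\gamma_0)/\gamma_0>2$. If none does, it is at least $(0.4+\gamma_0)/\gamma_0\ge1.8$. The budget forces $0.3\sum_if_i(1)\le0.1$. Therefore $J\ge2.8-1/3>2$ on $\mathcal D^4(P)\times\Gamma$, and the identity in (i) fails.
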